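# How small can the weights of a deep sigmoid network be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fully connected sigmoid networks of width $r$ are known to approximate $p$-smooth functions of $d$ variables at the rate $r^{-2p/d}$ when their weights may grow like a power of $r$. We determine how far the bound $\alpha$ on the weights can be lowered, and what this costs in depth. Networks of width $r$, weight bound $\alpha$ and arbitrary depth approximate every continuous function with values in $[-B,B]$ if and only if $r\ge d+1$ and $\alpha r\ge 2B\coth(B/2)$. For any fixed value of $\alpha r$ above this threshold and $d\geq 2$, the rate $r^{-2p/d}$ is still attained, and the depth required for it has the exact order $(\log r)^2$. In every dimension, the best worst-case error at depth $L$ over all widths is then $\exp(-\Theta(\sqrt L))$.

## 1 Introduction

Approximation theorems for deep neural networks (DNNs) involve three quantities: the depth $L$, the width $r$ and a bound $\alpha$ on the weights. For the sigmoid, most attention has gone to the first two. One hidden layer of unrestricted width is universal [2], also with bounded weights [18]. Fixed width and unrestricted depth give universality as well [7], although width $d$ is too small [6]. Rates for two hidden layers were obtained in [3]. Building on the ReLU construction of [8], Langer [10] proved that fixed depth and width of order $M^d$ give the error $M^{-2p}$, with weights of order $M^{10p+2d+10}$. The smoothness assumption there is the following.

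**Definition 1.** Write $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function $f:\mathbb R^d\to\mathbb R$ is *$(p,C)$-smooth* if its partial derivatives of order $q$ exist and are Hölder continuous with exponent $s$ and constant $C$.

Liu, Wang, Wu and Zhang [12] made the depth independent of $p$ and $d$, again with polynomially growing weights. They leave the trade-off between width and weight bound open [12, Remark 4.3]. Sharp rates with $\alpha=1$ are known for the ReLU [15] and for a specially designed activation [11]. For the ReLU, homogeneity allows large weights to be exchanged for depth [4]. The sigmoid has no such symmetry. Even the network $f_{id}$ of [10, Lemma 1], which only passes a number to the next layer, needs weights that grow with the accuracy and with the number of layers to be bridged. In all the sigmoid constructions above, $\alpha r$ is allowed to grow without bound as the error tends to zero.

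We ask how small $\alpha$ can be, and find a sharp threshold for the product $\alpha r$. Above it, weights of order $1/r$ (the mean-field scaling) suffice for the rate of [10, 12] when $d\ge2$. The price is a depth of order $(\log r)^2$. A comparison of Lipschitz constants would only demand $\log r$, but we show that the square is necessary.

That gradients of sigmoid networks vanish when the weight matrices have norm below $4$ is classical [16]. This corresponds to the easy direction of our threshold. The proofs borrow several other ideas:

- the Poincaré function of a repelling fixed point [14];
- the generation of polynomial maps by shears, as in Derksen's theorem [5];
- the two-scale splitting of [17, 8, 10];
- the covering argument for finite-dimensional attractors [13] and Carleman linearization [1].

Width-independent compression of analytic networks is studied in [21]. Our lower bound rests on a rank estimate that is uniform in the depth as well.

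We work with the network class of [10]. Let $\sigma(z)=1/(1+e^{-z})$ act componentwise, and set
$$
\mathbf z^{(1)}=\mathbf W_0\mathbf x+\mathbf b_0,\qquad \mathbf z^{(t+1)}=\mathbf W_t\,\sigma(\mathbf z^{(t)})+\mathbf b_t\quad(1\le t\le L),
$$
where $\mathbf z^{(1)},\dots,\mathbf z^{(L)}\in\mathbb R^r$ and $\mathbf z^{(L+1)}\in\mathbb R$. The class $\mathcal F(L,r,\alpha)$ consists of the functions $\mathbf x\mapsto \mathbf z^{(L+1)}$ for which all weights, that is, all entries of all $\mathbf W_t$ and $\mathbf b_t$, lie in $[-\alpha,\alpha]$.

### 1.1 Notation

Fix $a\ge1$ and $X=[-a,a]^d$. For functions of $\mathbf x$, $\|\cdot\|_\infty$ is the supremum norm on $X$. We write $\varphi^{\circ n}$ for the $n$-th iterate of $\varphi$ and $T_k$ for the $k$-th Chebyshev polynomial. Put
$$
\lambda=\alpha r/4,\qquad \tau(z)=4\sigma(z)-2=2\tanh(z/2).
$$
The layers of a network then satisfy
$$
\mathbf z^{(t+1)}=\mathbf A_t\,\tau(\mathbf z^{(t)})+\text{const},\qquad |(\mathbf A_t)_{ij}|\le\lambda/r. \tag{1}
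$$
On $\mathbb R$, the function $\tau$ is odd and $1$-Lipschitz, and it is strictly concave on $[0,\infty)$. The bound $|\tau(u)-u|\le|u|^3$ holds for real $u$ and for complex $u$ with $|u|\le1$.

Let $\rho(\mu)$ be the largest solution of $\rho=\mu\tau(\rho)$. It vanishes for $\mu\le1$ and is continuous and strictly increasing on $[1,\infty)$. For $B>0$,
$$
\rho(\lambda)\ge B\iff \alpha r\ge 2B\coth(B/2), \tag{2}
$$
and likewise with strict inequalities. The letter $c$ denotes positive constants that may change from line to line. In the quantitative statements, constants never depend on $r$, $L$ or the target function.

### 1.2 Outline

The results are stated in Section 2. Section 3 provides building blocks with small weights. The threshold is proved in Section 4, the rate in Section 5 and the lower bound on the depth in Section 6.

## 2 Main results

The first theorem identifies all pairs of width and weight bound for which deep networks are universal.

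**Theorem 1.** *Let $B>0$, $\alpha>0$ and $r\in\mathbb N$. Every continuous $f:X\to[-B,B]$ is a uniform limit of networks from $\bigcup_{L}\mathcal F(L,r,\alpha)$ if and only if*
$$
r\ge d+1\qquad\text{and}\qquad \alpha r\ge 2B\coth(B/2).
$$

**Remark 1.** The threshold decreases to $4$ as $B\to0$. For $\alpha r\le4$, all networks have a common Lipschitz constant by (1), so their closure is compact. For $\alpha r>4$ and $r>d$, the closure contains a ball of $C(X)$. As an example, $2\coth(1/2)\approx4.33$, so weights in $[-1,1]$ suffice for all targets bounded by $1$ exactly when $r\ge\max\{5,d+1\}$.

Let $\mathcal W$ be the set of $(p,C)$-smooth functions $f$ with $\|f\|_\infty\le B$ whose derivatives of orders $1,\dots,q$ are bounded by $C$ on $X$. Define
$$
\mathcal E(L,r,\alpha)=\sup_{f\in\mathcal W}\ \inf_{g\in\mathcal F(L,r,\alpha)}\|f-g\|_\infty .
$$

**Theorem 2.** *Let $p,C,B>0$ and $\kappa>2B\coth(B/2)$. Put $d^*=d$ if $d\ge2$, and let $d^*>1$ be arbitrary if $d=1$. There are constants $c_1,\dots,c_4>0$, depending only on $a,d,d^*,p,C,B,\kappa$, with the following properties.*

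*a) If $r\ge c_1$ and $L\ge c_2(\log r)^2$, then*
$$
\mathcal E(L,r,\kappa/r)\le c_3\,r^{-2p/d^*}.
$$

*b) For all $L,r\in\mathbb N$,*
$$
\mathcal E(L,r,\kappa/r)\ge \exp(-c_4\sqrt L).
$$

Taking $r=\lfloor\exp(\sqrt{L/c_2})\rfloor$ in a) gives the following consequence.

**Corollary 1.** *For every $d\ge1$ and $\kappa>2B\coth(B/2)$,*
$$
\inf_{r}\mathcal E(L,r,\kappa/r)=\exp\big(-\Theta(\sqrt L)\big)\qquad(L\to\infty).
$$

**Remark 2.** For $d\ge2$ and width of order $M^d$, part a) keeps the error $M^{-2p}$ of [10] while the weight bound drops from order $M^{10p+2d+10}$ to order $M^{-d}$. By b), any rate that is polynomial in $1/M$ then requires depth of order at least $(\log M)^2$. For $d=1$, our construction loses an arbitrarily small amount in the exponent of $r$. We do not know whether this loss is necessary.

## 3 Computing with small weights

### 3.1 Amplification of a signal

Scaling a signal down costs nothing. We scale it up by iterating $\mu\tau$ with $\mu>1$. The next lemma shows that the resulting distortion converges, so it can be compensated in advance.

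**Lemma 1.** *Let $\mu>1>\theta>0$, and put*
$$
\Phi_n(u)=(\mu\tau)^{\circ n}(\mu^{-n}u),\qquad \Psi_n(u)=\theta^{-n}(\theta\tau)^{\circ n}(u).
$$

*a) On a complex disc around $0$ that does not depend on $n$, both functions are odd, holomorphic and equal to $u+O(|u|^3)$, uniformly in $n$.*

*b) On $\mathbb R$, the $\Phi_n$ are increasing and $1$-Lipschitz. They converge locally uniformly, together with their derivatives, to a real analytic bijection $\Phi:\mathbb R\to(-\rho(\mu),\rho(\mu))$ with $\Phi'>0$ and $\Phi'(0)=1$. Moreover,*
$$
\Phi(\mu u)=\mu\tau(\Phi(u)),\qquad |\Phi_n(u)-\Phi(u)|\le c\mu^{-2n}|u|^3. \tag{3}
$$

**Proof of Lemma 1.** a) Let $u_{i+1}=\nu\tau(u_i)$ and $\bar u_i=\nu^iu_0$, and suppose that $S=\sum_{i<n}|\bar u_i|^2\le1/8$. Induction gives $|u_i|\le2|\bar u_i|$ and
$$
|u_n-\bar u_n|\le|\bar u_n|\Big(\prod_{i<n}(1+4|\bar u_i|^2)-1\Big)\le8S|\bar u_n|.
$$
For $\Phi_n$ we have $S\le|u|^2/(\mu^2-1)$, and for $\Psi_n$ we have $S\le|u|^2/(1-\theta^2)$.

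b) The derivative $\Phi_n'$ is a product of $n$ values of $\tau'$, so it lies in $(0,1]$. From $\Phi_{n+1}(u)=\Phi_n(\mu^{n+1}\tau(\mu^{-n-1}u))$ we obtain $|\Phi_{n+1}(u)-\Phi_n(u)|\le\mu^{-2n-2}|u|^3$. Hence the limit exists and satisfies (3).

By a) and Vitali's theorem, the convergence extends to a complex disc, and $\Phi'(0)=1$. The identity $\Phi_{n+k}(u)=(\mu\tau)^{\circ k}(\Phi_n(\mu^{-k}u))$ carries analyticity, convergence of derivatives and positivity of $\Phi'$ from a neighbourhood of $0$ to every compact interval. Finally, $\Phi$ is odd, bounded and increasing, and by (3) its limit at $+\infty$ is the positive fixed point of $\mu\tau$. ∎

### 3.2 Networks built from units

In the rest of this section and in Section 5, let $\alpha=\kappa/r$ with $\kappa$ as in Theorem 2. By (2) we can fix $\mu\in(1,\lambda)$ with $\rho(\mu)>B$. Put $\theta=\min\{1/2,(\lambda-\mu)/(d+4)\}$.

A *scheme* is a layered system of *units*. Each layer has one *strong* unit, $d+2$ *medium* units and at most $\theta r/(2\lambda)$ *weak* units. The values of the units in layer $1$ are linear functions of $\mathbf x$ with coefficients bounded by $1/r$. In every later layer, a unit has a value
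$$
A_0+\sum_jA_j\tau(z_j),
$$
where the $z_j$ are the values in the preceding layer. We require $|A_0|\le\theta$ and $|A_j|\le\lambda_j$, where $\lambda_j$ equals $\mu$, $\theta$ or $1/r$ according as unit $j$ is strong, medium or weak.

The constraint on a coefficient depends only on its source. Therefore any unit can take the value of another unit of the *same* layer, multiplied by a factor in $[-1,1]$. We call this a *scaled copy*.

**Lemma 2.** *For sufficiently large $r$, the value of any unit in layer $L+1$ of a scheme belongs to $\mathcal F(L,r,\kappa/r)$.*

**Proof of Lemma 2.** Represent unit $j$ by $n_j=\lceil\lambda_jr/(2\lambda)\rceil$ neurons with input $z_j$ and $n_j$ neurons with input $-z_j$. Since $\sigma(z)-\sigma(-z)=\tau(z)/2$, the weights $\pm2A_j/n_j$ produce $A_j\tau(z_j)$. They are bounded by $4\lambda/r=\alpha$. The constant $A_0$ is produced by $n_0=\lceil\theta r/(2\lambda)\rceil$ neurons with input $0$ and outgoing weights $2A_0/n_0$. A weak unit needs two neurons, so a layer needs at most
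$$
\big(\mu+(d+7/2)\theta\big)\,r/\lambda+2d+7\le r
$$
neurons when $r$ is large. ∎

### 3.3 Approximation of sums and products

Fix $0<\varepsilon\le1/r$. A weak unit *holds* a function $u:X\to[-1,1]$ at *scale* $\eta\in(0,\varepsilon]$ with *error* $e$ if its value is $\eta\tilde u$ with $\|\tilde u-u\|_\infty\le e$. The product below uses the usual second difference, as in [10, Lemma 2], but the result is left at a small scale.

**Lemma 3.** *Let $r$ be sufficiently large. Suppose that weak units of one layer hold functions $u_i$ at scales $\eta_i$ with error $e\le1$.*

*a) If $\sum|w_i|\le1$, a weak unit of the next layer can hold $\sum w_iu_i$ at scale $r^{-4}\min_i\eta_i$ with error $e+c\varepsilon^2$.*

*b) Using four intermediate weak units, a weak unit two layers later can hold $u_1u_2$ at scale $r^{-4}\eta_1\eta_2$ with error $3e+c\varepsilon^2$.*

**Proof of Lemma 3.** Let $z_i$ be the values of the given units.

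a) Take $r^{-4}\sum_iw_i(\eta/\eta_i)\tau(z_i)$ with $\eta=\min_i\eta_i$, and use $|\tau(z_i)-z_i|\le8\eta_i^3$.

b) Let $\xi_i=\tau(z_i)/r$, and give the intermediate units the values $z_{\pm\pm}=\theta\pm\xi_1\pm\xi_2$. Then
$$
\tau(z_{++})-\tau(z_{+-})-\tau(z_{-+})+\tau(z_{--})=\int_{-\xi_1}^{\xi_1}\!\int_{-\xi_2}^{\xi_2}\tau''(\theta+v+w)\,dw\,dv=\frac{4\tau''(\theta)}{r^2}z_1z_2\big(1+O(\varepsilon^2)\big).
$$
Multiply by $1/(4\tau''(\theta)r^2)$, which has modulus at most $1/r$ for large $r$. The claim follows from $|\tilde u_1\tilde u_2-u_1u_2|\le3e$. ∎

Part a) with a single term lets a held function wait for one layer.

## 4 Proof of Theorem 1

### 4.1 Necessity of the two conditions

The width condition is due to Johnson [6], and we include a short argument. If $r\le d$, an arbitrarily small perturbation gives every $\mathbf W_t$ full row rank. The gradient of the network then vanishes nowhere, so its maximum over $X$ is attained on the boundary. This property passes to uniform limits, and a bump function does not have it.

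Now let $\alpha r<2B\coth(B/2)$, so that $\rho(\lambda)<B$. Let $2\omega_t$ be the largest oscillation on $X$ of a component of $\mathbf z^{(t)}$. The function $\tau$ maps an interval of length $2\omega$ to one of length at most $2\tau(\omega)$. Thus (1) gives
$$
\omega_2\le2\lambda,\qquad \omega_{t+1}\le\lambda\tau(\omega_t).
$$
The iterates of $\lambda\tau$ starting at $2\lambda$ decrease to $\rho(\lambda)$. Networks with oscillation at least $B+\rho(\lambda)$ therefore have bounded depth, and hence a common Lipschitz constant. They cannot converge to a continuous function that has range $[-B,B]$ and is not Lipschitz.

### 4.2 Key step 1: One nonlinear map

Assume from now on that both conditions hold. After replacing $f$ by a slightly smaller multiple, we can choose $\mu\in(1,\lambda)$ with $\|f\|_\infty<\rho(\mu)$. Near the threshold, all $r$ neurons are needed for amplification. We therefore store information in small differences between neurons.

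Let $\mathcal R_0$ be the set of maps $X\to\mathbb R^r$ computed by networks of width $r$ and any depth $L\ge0$ whose weights are bounded by $\alpha$, *except in the output layer*. Let $\mathcal R$ be its uniform closure. If $\mathbf g\in\mathcal R_0$ and the matrix $\mathbf D$ is small enough, all weights of $\mathbf D\mathbf g$ are bounded by $\alpha$, so further layers can be attached to it.

Let $\mathcal S$ be the set of continuous maps $F:\mathbb R^r\to\mathbb R^r$ such that $F\circ\mathbf g\in\mathcal R$ for all $\mathbf g\in\mathcal R$. It contains the affine maps and is closed under composition and locally uniform limits.

**Lemma 4.** *The map $G(u,\mathbf w)=(\Phi(u),\Phi'(u)\mathbf w)$ on $\mathbb R\times\mathbb R^{r-1}$ belongs to $\mathcal S$.*

**Proof of Lemma 4.** Put $\mathbf e=(1,-1,1,\dots)^T\in\mathbb R^r$, $\mathbf P=\mathbf e\mathbf e^T/r$ and $\mathbf A(\delta)=\mu\mathbf P+\delta(\mathbf I-\mathbf P)$. The layer $\mathbf z\mapsto\mathbf A(\delta)\tau(\mathbf z)$ has matrix $4\mathbf A(\delta)$ and bias $-2\mathbf A(\delta)\mathbf 1$. Since $|\mathbf e^T\mathbf 1|\le1$ and $4\mu/r<\alpha$, its weights are bounded by $\alpha$ for small $\delta$.

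Let $\mathbf g=u\mathbf e+\mathbf w\in\mathcal R_0$ with $\mathbf w\perp\mathbf e$. For large $n$ and small $\delta>0$, the maps
$$
\mathbf z_0=\mu^{-n}u\,\mathbf e+\delta\mathbf w,\qquad \mathbf z_{k+1}=\mathbf A(\delta)\tau(\mathbf z_k)
$$
belong to $\mathcal R_0$. Because $\tau$ is odd and $\tau'$ is even,
$$
\tau(v\mathbf e+\mathbf y)=\tau(v)\mathbf e+\tau'(v)\mathbf y+O(\|\mathbf y\|^2).
$$
Write $u_k=(\mu\tau)^{\circ k}(\mu^{-n}u)$. For fixed $n$ and $\delta\to0$, induction on $k$ gives, uniformly on $X$,
$$
\mathbf P\mathbf z_k=u_k\mathbf e+O(\delta^2),\qquad(\mathbf I-\mathbf P)\mathbf z_k=\delta^{k+1}\Big(\prod_{i<k}\tau'(u_i)\,\mathbf w+O(\delta)\Big).
$$
For $k=n$, the product equals $\Phi_n'(u)$. Applying $\mathbf P+\delta^{-n-1}(\mathbf I-\mathbf P)$ and letting $\delta\to0$ shows that $\Phi_n(u)\mathbf e+\Phi_n'(u)\mathbf w\in\mathcal R$. Now let $n\to\infty$, and pass from $\mathcal R_0$ to $\mathcal R$ by continuity. A linear change of coordinates gives the claim. ∎

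### 4.3 Key step 2: Shears and the final amplification

Write points of $\mathbb R^r$ as $(u,\mathbf w,v)\in\mathbb R\times\mathbb R^{r-2}\times\mathbb R$. Let $\mathcal H$ be the set of continuous $h:\mathbb R^{r-1}\to\mathbb R$ for which the shear
$$
(u,\mathbf w,v)\mapsto(u,\mathbf w,v+h(u,\mathbf w))
$$
lies in $\mathcal S$. Composing shears and conjugating them by affine maps shows that $\mathcal H$ is a vector space that is invariant under invertible affine substitutions. It contains the constants and is closed under locally uniform limits.

Near $0$, expand $\psi=\Phi'\circ\Phi^{-1}$ as $\psi(y)=\sum_k\psi_ky^k$, where $\psi_0=1$. Differentiating (3) gives
$$
\psi(\mu\tau(y))=\tau'(y)\psi(y).
$$
If $\psi$ were a polynomial, this would be an identity between meromorphic functions on $\mathbb C$. Then $\psi$ would inherit the period $2\pi i$ of $\tau$ and be constant, which forces $\tau'\equiv1$. Hence infinitely many $\psi_k$ are nonzero.

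We show by induction that $u^k\in\mathcal H$ whenever $\psi_k\ne0$. By the induction hypothesis, $P(u)=\sum_{j<k}\psi_ju^j$ belongs to $\mathcal H$. Apply in turn the affine map $(u,\mathbf w,v)\mapsto(\delta u,\mathbf w,1+\delta^kv)$, the map $G$, the shear by $-P$, and the affine map $(u,\mathbf w,v)\mapsto(u/\delta,\mathbf w,v/\delta^k)$. With $y=\Phi(\delta u)$, the result is
$$
\Big(\frac y\delta,\ \psi(y)\mathbf w,\ \psi(y)v+\frac{\psi(y)-P(y)}{\delta^k}\Big).
$$
As $\delta\to0$, this converges locally uniformly to $(u,\mathbf w,v+\psi_ku^k)$, which completes the induction.

The $k$-th powers of affine functions span all polynomials of degree at most $k$. Thus $\mathcal H$ contains every polynomial, and hence every continuous function.

Since $r-1\ge d$, we can apply a shear to $(\mathbf x,0,\dots,0)\in\mathcal R_0$ and obtain an element of $\mathcal R$ with last component $\Phi^{-1}\circ f$. For each $\delta>0$, some element of $\mathcal R_0$ therefore has a component $h$ with $\|h-\Phi^{-1}\circ f\|_\infty\le\delta$. For large $n$, attach $n$ layers $\mathbf z\mapsto\mu\mathbf P\tau(\mathbf z)$ to $\mu^{-n}h\,\mathbf e$ and keep the first output. All weights are now bounded by $\alpha$, and the network computes $\Phi_n\circ h$. By Lemma 1, this is within $2\delta$ of $f$ for large $n$. ∎

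## 5 Proof of Theorem 2 a)

### 5.1 Idea of the proof

The matrices in (1) have Frobenius norm at most $\lambda$, so they can amplify only boundedly many directions. We amplify a single number and let all other signals decay. There are four key steps.

1. Let the strong unit iterate a map close to $T_2$, at a bounded number of layers per iteration.
2. Express polynomials of degree $M^2$ through $O(\log M)$ successive iterates.
3. Evaluate these expressions in the weak units, at scales no smaller than $\exp(-c(\log r)^2)$.
4. Assemble a polynomial approximation and amplify it once.

Define $\Gamma$ on $\mathbb C$ by $\Gamma(\cos\zeta)=|\operatorname{Im}\zeta|$, and let $U_b=\{\Gamma<b\}$ be the Bernstein ellipses. The function $\Gamma$ is continuous and subharmonic. It vanishes on $[-1,1]$, is harmonic elsewhere, and satisfies $\Gamma\circ T_2=2\Gamma$. We use three classical facts [19, 20].

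- **(B1)** A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{n\Gamma}$ on $\mathbb C$.
- **(B2)** If $F$ is holomorphic and bounded by $R$ on $U_b$, its $k$-th Chebyshev coefficient has modulus at most $2Re^{-bk}$.
- **(J)** Suppose that the derivatives of $F$ of orders $0,\dots,q$, and the $s$-Hölder constants of those of order $q$, are bounded by $R$ on $[-1,1]^d$. Then $F$ is within $c(p,d)Rn^{-p}$ of a polynomial of degree less than $n$ in each variable.

### 5.2 Key step 1: A map close to $T_2$

**Lemma 5.** *Let $1<\gamma<2$. There are $\beta\in(0,1)$, an integer $k\ge2$ and a map $\varphi:[-1,1]\to[-1,1]$, all independent of $r$, with the following properties.*

*a) With the help of two medium units, a value $\beta y$ of the strong unit, $y\in[-1,1]$, can be turned into $\beta\varphi(y)$ in $k+2$ layers.*

*b) On $[-1,1]$ we have $T_2=\chi\circ\varphi$, where $\chi$ is holomorphic on $\{|w|<2\}$, real on the real axis, and*
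$$
\chi(\pm1)=\pm1,\qquad|\chi'-1|\le1/2,\qquad\chi(U_{\gamma b})\subset U_{2b}\quad(0<b\le1/2).
$$

*c) Suppose that a medium unit is reserved for the coordinate $x_j$ and that the strong unit is free from layer $t$ on. Then the strong unit can be given the value $\beta h(x_j)$ in a layer of index at most $c(t+\log r)$. Here $h:[-a,a]\to[-1,1]$ is a bijection, depending on $t$ and $r$, whose inverse extends to a holomorphic function bounded by $3a$ on $\{|y|<2\}$.*

**Proof of Lemma 5.** For small $\beta$, define $\beta_n$ by $\Phi_n(\beta_n)=\beta$. Lemma 1 gives $\beta_n=\beta+O(\beta^3)$, uniformly in $n$.

a) The function $E(u)=\tau(\theta+\theta\tau(u))+\tau(\theta-\theta\tau(u))$ is even, and $E''(0)=2\theta^2\tau''(\theta)\ne0$. Put
$$
E_\beta(y)=2\,\frac{E(\beta y)-E(0)}{E(\beta)-E(0)}-1,\qquad\varphi(y)=\frac{\Phi_k(\beta_kE_\beta(y))}{\beta}.
$$
In the first layer, the two medium units take the values $\theta\pm\theta\tau(\beta y)$. In the second, the strong unit takes the value $\mu^{-k}\beta_kE_\beta(y)$. This is admissible if $k=k(\beta)$ is large enough. Then we apply $\mu\tau$ for $k$ layers.

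b) The function $\varphi$ is even, with $\varphi(0)=-1$ and $\varphi(1)=1$. By Lemma 1 a), it is holomorphic on $\{|y|\le2\}$ for small $\beta$ and converges there uniformly to $T_2$ as $\beta\to0$. Hence $\varphi=\tilde\chi\circ T_2$, where $\tilde\chi$ is holomorphic on $\{|w+1|<8\}$, fixes $\pm1$ and converges to the identity.

For small $\beta$, it has a holomorphic inverse $\chi$ on $\{|w|<3\}$, which also converges to the identity. This gives the bound on $\chi'$. Both $\chi$ and $\tilde\chi$ are real and increasing on $[-1,1]$, so they map this interval onto itself. In particular, so does $\varphi$.

The closure of $U_1$ lies in $\{|w|<2\}$, and $\Gamma\circ\chi\le2/\gamma$ on $\partial U_1$ for small $\beta$. The function $\Gamma\circ\chi-(2/\gamma)\Gamma$ is therefore subharmonic on $U_1\setminus[-1,1]$ and nonpositive on the boundary of this set. By the maximum principle it is nonpositive on $U_1$, which proves the inclusion.

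c) Start the medium unit with $\beta x_j/(ar)$ and apply $\theta\tau$ repeatedly. In layer $t$, its value is $\theta^{t-1}\Psi_{t-1}(\beta x_j/(ar))$. Set
$$
v(x)=\frac{\Psi_{t-1}(\beta x/(ar))}{\Psi_{t-1}(\beta/r)},\qquad h(x)=\frac{\Phi_n(\beta_nv(x))}{\beta}.
$$
For a suitable $n\le c(t+\log r)$, the strong unit can take the value $\mu^{-n}\beta_nv(x_j)$ as a scaled copy. After $n$ applications of $\mu\tau$, its value is $\beta h(x_j)$.

We have $h(\pm a)=\pm1$. By Lemma 1 a), $h(ay)\to y$ on $\{|y|\le3\}$ as $\beta\to0$, uniformly in $y,t,n,r$. The assertions about $h$ follow once $\beta$ is small enough. ∎

### 5.3 Key step 2: Expanding polynomials along an orbit

Fix $\gamma<2$ so close to $2$ that
$$
1/\log_2\gamma<\min\{3/2,d^*\}. \tag{4}
$$
For $y\in[-1,1]$, write $y_i=\varphi^{\circ i}(y)$. Given $I,J\in\mathbb N$, put $D=I+J$ and
$$
\mathbf u(y)=\big(y_0,\dots,y_{I-1},\ y_I,\ y_I^2,\ y_I^4,\dots,y_I^{2^{J-1}}\big)\in[-1,1]^D .
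$$
A polynomial is *multilinear* if it has degree at most one in each variable.

**Lemma 6.** *For each $n\ge2$ there are $I,J$ with $n<2^I\le2n^{1/\log_2\gamma}$ and $2^J\le c\log n$ such that the following holds. If $P$ is a real polynomial of degree at most $n$ with $|P|\le1$ on $[-1,1]$, there is a real multilinear polynomial $\Lambda$ whose coefficients have absolute sum at most $n^c$ and for which*
$$
|P(y)-\Lambda(\mathbf u(y))|\le n^{-p-2d}\qquad(y\in[-1,1]).
$$

**Proof of Lemma 6.** Let $\|F\|_b=\sup_{y\in U_b}|(1-y^2)F(y)|$. Suppose that $b\le1/2$ and that $F$ is holomorphic on $U_b$ and real on the real axis. The equations
$$
\tilde F_0(T_2(y))=\frac{F(y)+F(-y)}2,\qquad\tilde F_1(T_2(y))=\frac{F(y)-F(-y)}{2y}
$$
define holomorphic functions on $U_{2b}$. Since $1-T_2(y)^2=4y^2(1-y^2)$ and $|y|\le\cosh(1/2)$ on $U_b$, we have $\|\tilde F_i\|_{2b}\le6\|F\|_b$.

Put $F_i=\tilde F_i\circ\chi$. Lemma 5 b) implies $|w\mp1|\le2|\chi(w)\mp1|$. Consequently,
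$$
F(y)=F_0(\varphi(y))+yF_1(\varphi(y))\ \text{ on }[-1,1],\qquad\|F_i\|_{\gamma b}\le24\|F\|_b. \tag{5}
$$

By (B1), $\|P\|_{1/(2n)}\le4$. Let $I$ be the least integer with $\gamma^I>n$. It satisfies the stated bounds, and $I$ applications of (5) give
$$
P(y)=\sum_{S\subset\{0,\dots,I-1\}}F_S(y_I)\prod_{i\in S}y_i,\qquad\|F_S\|_{b}\le4\cdot24^I,\quad b=\frac{\gamma^I}{2n}>\frac12 .
$$
On $\partial U_{1/2}$ we have $|1-y^2|\ge\sinh^2(1/2)>1/4$. The maximum principle yields $|F_S|\le16\cdot24^I$ on $U_{1/2}$.

Truncate the Chebyshev series of each $F_S$ to degrees below $2^J$. By (B2), the total error is at most $c\,48^I\exp(-2^{J-1})$. This is at most $n^{-p-2d}$ for some $J$ with $2^J\le c\log n$. Every power $y_I^j$ with $j<2^J$ is a product of distinct entries among the last $J$ entries of $\mathbf u(y)$, so the truncated sum has the form $\Lambda(\mathbf u(y))$. Since the monomial coefficients of $T_j$ have absolute sum at most $3^j$, those of $\Lambda$ have absolute sum at most $c\,48^I3^{2^J}\le n^c$. ∎

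### 5.4 Key step 3: Evaluation by weak units

Write $\ell=\log r$, and take $\varepsilon=r^{-c_0}$ in Lemma 3. The constant $c_0\ge1$ will be chosen last. The *cost* of a function held at scale $\eta$ is $\log(1/\eta)$. By Lemma 3, a linear combination costs $4\ell$ more than its most costly term, and a product costs $4\ell$ more than its two factors together.

**Lemma 7.** *Let $2\le n\le r^2$ and $m\le n$, and let $\Lambda_1,\dots,\Lambda_m$ be given by Lemma 6. Suppose that the strong unit has the value $\beta y$. Then $O(\ell)$ layers with $O(\sqrt{m2^D})$ weak units suffice to hold all functions $\Lambda_i(\mathbf u(y))/N$ at cost $O(\ell^2)$, where $1\le N\le r^c$. The weak units only perform operations of Lemma 3, starting from inputs with error zero. The numbers of layers and units, and $N$, do not depend on $c_0$ or on the $\Lambda_i$.*

**Proof of Lemma 7.** We supply the entries $u_1,\dots,u_D$ of $\mathbf u(y)$ at intervals of $k+2\ge4$ layers. The strong unit iterates $\varphi$, and scaled copies hold $y_0,\dots,y_I$ at scale $\varepsilon$ with error zero. Each remaining entry is obtained by squaring its predecessor and waiting $k$ layers. Thus $y_I^{2^i}$ has cost $O(2^i\ell)$, and the costs of all entries sum to $O((I+2^J)\ell)=O(\ell^2)$.

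Let $D_1=\lceil\frac12\log_2(m2^D)\rceil\le D$, and divide each $\Lambda_i$ by the bound $n^c$ from Lemma 6. We maintain a list of held functions, initially just the constant $1$ at scale $\varepsilon$.

- While $u_1,\dots,u_{D_1}$ arrive, we keep all multilinear monomials in the entries received so far.
- We then regard the normalized $\Lambda_i$ as polynomials in the remaining variables. One linear step computes their $m2^{D-D_1}$ coefficients from the stored monomials.
- When a further entry $u_j$ arrives, each pair $v_0,v_1$ of coefficients whose monomials differ by the factor $u_j$ is replaced by $(v_0+u_jv_1)/2$.

At the end, the list consists of the $\Lambda_i(\mathbf u(y))/N$ with $N=2^{D-D_1}n^c$. All listed functions take values in $[-1,1]$, and the list never has more than $2\sqrt{m2^D}$ members. Processing $u_j$ takes at most four layers. Including the waiting time, it raises the largest cost in the list by at most the cost of $u_j$ plus $O(\ell)$. The final cost is therefore $O(\ell^2)$. ∎

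### 5.5 Key step 4: Assembling the network

*Step 1: A polynomial approximation.* Let $M=\lfloor c'r^{1/d^*}\rfloor\ge2$ with a small constant $c'$, and let $n=M^2$. We treat the coordinates one after another. Coordinate $x_j$ is loaded by Lemma 5 c), and Lemma 7 is applied to $y^{(j)}=h_j(x_j)$. If a round starts in layer $t$, it ends by layer $c(t+\ell)$. Hence the $d$ rounds take $O(\ell)$ layers. The timetable, and with it the $h_j$, does not depend on $f$ or $c_0$.

For $f\in\mathcal W$, define on $[-1,1]^d$
$$
F(\mathbf y)=\Phi^{-1}\Big(f\big(h_1^{-1}(y^{(1)}),\dots,h_d^{-1}(y^{(d)})\big)\Big).
$$
The function $\Phi^{-1}$ is smooth near $[-B,B]$. By Cauchy's estimates, the derivatives of the $h_j^{-1}$ of each fixed order are bounded independently of $r$. Thus (J) gives a polynomial $Q$ of degree less than $M^2$ in each variable with $|F-Q|\le cM^{-2p}$. In particular, $|Q|\le c$.

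*Step 2: The architecture.* If $d=1$, apply Lemmas 6 and 7 to a fixed multiple of $Q$, with $m=1$. By (4), this needs $O(M^{d^*})$ weak units.

If $d\ge2$, apply them in each round to the $m=2M$ polynomials $T_i$ and $T_{Mi}$, $0\le i<M$. By (4), this needs $O(M^2)$ weak units. The results wait until the last round is over. For $l\ge1$ and $1\le i<M$,
$$
T_{Ml+i}=2T_{Ml}T_i-T_{M(l-1)+(M-i)}.
$$
So every Chebyshev polynomial of degree below $M^2$ is a combination of products $T_iT_{Ml}$ with absolute coefficient sum at most $2M$. The $M^{2d}$ Chebyshev coefficients of $Q$ are bounded by a constant, and therefore
$$
Q(\mathbf y)=\sum_{\mathbf i}\Big(\prod_jT_{i_j}(y^{(j)})\Big)\sum_{\mathbf l}w_{\mathbf i\mathbf l}\prod_jT_{Ml_j}(y^{(j)}),\qquad\sum_{\mathbf i,\mathbf l}|w_{\mathbf i\mathbf l}|\le cM^{3d}, \tag{6}
$$
where $\mathbf i,\mathbf l\in\{0,\dots,M-1\}^d$. Replacing the Chebyshev polynomials by their approximants from Lemma 6 changes (6) by at most $cM^{3d}n^{-p-2d}\le cM^{-2p}$.

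Using Lemma 3, we form the $2M^d$ products over $j$, then the $M^d$ inner sums, then $M^d$ further products, and finally the outer sum. The inner sums are divided by $cM^{3d}$ and the outer sum by $M^d$. This takes a bounded number of layers and $O(M^d)$ weak units.

In both cases, the number of weak units is at most $\theta r/(2\lambda)$ if $c'$ is small. In some layer $L_0=O(\ell)$, a weak unit holds $\tilde Q/N'$ at cost $O(\ell^2)$, where
$$
|\tilde Q-F(\mathbf y)|\le cM^{-2p},\qquad1\le N'\le r^c .
$$
Neither $L_0$ nor $N'$ depends on $c_0$.

*Step 3: The error.* By Lemma 3, the errors of all held functions are at most $c\,3^{L_0}\varepsilon^2$, provided this number is at most $1$. Since $3^{L_0}N'\le r^c$, we can fix $c_0$ so that it is at most $M^{-2p}/N'$. The last weak unit then has a value $\eta\hat Q$ with
$$
|\hat Q-F(\mathbf y)|\le cM^{-2p},\qquad\eta\ge\exp(-c\ell^2).
$$
Let $L\ge c_2\ell^2$ and $L_1=L+1-L_0$. For large $c_2$, we have $\mu^{-L_1}\le\min\{\eta,M^{-p}\}$. In layer $L_0$, the strong unit can thus take the value $\mu^{-L_1}\hat Q$ as a scaled copy. We apply $\mu\tau$ in all remaining layers. By Lemma 2, the output $g=\Phi_{L_1}(\hat Q)$ belongs to $\mathcal F(L,r,\kappa/r)$. Since $f(\mathbf x)=\Phi(F(\mathbf y))$, Lemma 1 gives
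$$
|g-f|\le|\hat Q-F(\mathbf y)|+c\mu^{-2L_1}\le cM^{-2p}\le c_3r^{-2p/d^*}. \qquad ∎
$$

## 6 Proof of Theorem 2 b)

### 6.1 Idea of the proof

We show that, up to an error $e^{-K^2}$, the neurons of any layer lie in a space of dimension $e^{O(K)}$. Later layers magnify errors by at most $e^{O(L)}$, so only about $e^{O(\sqrt L)}$ neurons per layer matter. A counting argument then finishes the proof.

Throughout this section, we consider a network in $\mathcal F(L,r,\kappa/r)$, written in the form (1) with $\lambda=\kappa/4>1$.

### 6.2 Key step 1: Covering the hidden states

Equip $\mathbb R^r$ with the norm $|\mathbf v|_r=(r^{-1}\sum_iv_i^2)^{1/2}$.

**Lemma 8.** *For all $1\le t\le L$ and $j\in\mathbb N_0$, the set $H_t=\{\tau(\mathbf z^{(t)}(\mathbf x)):\mathbf x\in X\}$ can be covered by at most $c^{\,j}$ balls of radius $2^{1-j}$.*

**Proof of Lemma 8.** For $j=0$ one ball suffices, since $|\tau|\le2$. For $t=1$, the set is the image of $X$ under a map whose Lipschitz constant is bounded independently of $r$.

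The matrix $\mathbf A_t$ has Frobenius norm at most $\lambda$. So its singular values are at most $\lambda$, and at most $16\lambda^2$ of them exceed $1/4$. The image of the unit ball therefore lies within distance $1/4$ of a ball of radius $\lambda$ in a subspace of dimension at most $16\lambda^2$. It can be covered by $(1+8\lambda)^{16\lambda^2}$ balls of radius $1/2$.

As $\tau$ is $1$-Lipschitz, a cover of $H_t$ yields a cover of $H_{t+1}$ with half the radius and at most a constant factor more balls. The claim follows by induction. ∎

### 6.3 Key step 2: Every layer has small approximate rank

**Lemma 9.** *For all $K\in\mathbb N$ and $1\le t\le L$, there is a vector space $V$ of bounded functions on $X$, containing the constants, such that*
$$
\dim V\le e^{cK},\qquad\max_i\ \min_{v\in V}\|\tau(z_i^{(t)})-v\|_\infty\le e^{-K^2}.
$$
*The constant depends only on $a,d,\kappa$.*

**Proof of Lemma 9.** *Step 1: Localization.* Put $t_0=\max\{1,t-K-1\}$ and $\delta=e^{-c_5K}\le1/4$, where $c_5$ is a large constant. We partition $X$ into at most $e^{cK}$ cells, each with a base point $\mathbf x_0$, such that on every cell
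$$
\Delta_{l,i}(\mathbf x)=z_i^{(l)}(\mathbf x)-z_i^{(l)}(\mathbf x_0)\quad\text{satisfies}\quad|\Delta_{l,i}|\le\delta\qquad(t_0\le l\le t).
$$
Since $\max_i|\Delta_{l+1,i}|\le\lambda\max_i|\Delta_{l,i}|$, it is enough to ensure $|\Delta_{t_0,i}|\le\delta\lambda^{-K-1}$. For $t_0=1$, a partition into small cubes does this. For $t_0>1$, it follows from Lemma 8 and
$$
|\Delta_{t_0,i}|\le\lambda\,\big|\tau(\mathbf z^{(t_0-1)}(\mathbf x))-\tau(\mathbf z^{(t_0-1)}(\mathbf x_0))\big|_r .
$$
It suffices to construct $V$ on one cell, because we can take the direct sum over all cells.

*Step 2: Linearization.* We have $|\tau'|\le1$ on $\mathbb R$ and $|\tau|\le2$ on the strip $|\operatorname{Im}z|\le\pi/2$. Together with Cauchy's estimates, this gives
$$
\tau(z_i^{(l)}(\mathbf x))=\tau(z_i^{(l)}(\mathbf x_0))+\sum_{k\ge1}\tau_{l,i,k}\Delta_{l,i}^k,\qquad|\tau_{l,i,k}|\le1. \tag{7}
$$
Consider sequences $\omega=((i_1,k_1),\dots,(i_j,k_j))$ with $j\ge1$, $1\le i_h\le r$ and $k_h\ge1$. Give $\omega$ the degree $|\omega|=\sum_hk_h$ and the mass $\nu(\omega)=r^{-j}$. The sequences of degree $k$ have total mass $2^{k-1}$. Let $\Omega$ be the set of sequences of degree at most $K$, so that $\nu(\Omega)<2^K$. Define $\mathbf m_l(\mathbf x)\in\mathbb R^\Omega$ by
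$$
m_l(\mathbf x,\omega)=\prod_h\Delta_{l,i_h}(\mathbf x)^{k_h}.
$$

By (1) and (7), the entry $m_{l+1}(\mathbf x,\omega)$ is a product of $|\omega|\le K$ factors of the form
$$
\sum_{i,k}(\mathbf A_l)_{i'i}\,\tau_{l,i,k}\,\Delta_{l,i}^k .
$$
Multiplying out gives a sum over sequences $\omega'$ of length $|\omega|$. The coefficient of the monomial belonging to $\omega'$ does not depend on $\mathbf x$ and has modulus at most $\lambda^K\nu(\omega')$. Put $\Theta=(2\lambda)^K$. Separating the terms of degree greater than $K$, we obtain
$$
\mathbf m_{l+1}=\mathcal K_l\mathbf m_l+\mathbf e_l,\qquad\max_\omega|e_l(\omega)|\le\lambda^K\sum_{k>K}2^{k-1}\delta^k\le\Theta\delta^K .
$$
Here $\mathcal K_l$ is a linear operator whose kernel with respect to $\nu$ is bounded by $\lambda^K$. Its norms $L^\infty\to L^\infty$ and $L^2(\nu)\to L^\infty$, and its Hilbert–Schmidt norm on $L^2(\nu)$, are therefore all at most $\Theta$. In particular,
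$$
\|\mathbf m_t-\mathcal K_{t-1}\cdots\mathcal K_{t_0}\mathbf m_{t_0}\|_{L^\infty}\le(K+1)\Theta^{K+1}\delta^K. \tag{8}
$$

*Step 3: Reduction of the rank.* If $t_0=1$, the entries of $\mathbf m_{t_0}$ are polynomials of degree at most $K$ in $\mathbf x$. The entries of the approximation in (8) then lie in a space of dimension at most $(K+1)^d$.

Otherwise, the product in (8) has $K+1$ factors. Let $n=\lceil(\Theta/\delta)^2\rceil$. Truncating the singular value decomposition gives $\mathcal K_l=R_l+S_l$, where $R_l$ has rank at most $n$ and $\|S_l\|_{L^2\to L^2}\le\Theta/\sqrt n\le\delta$. By telescoping,
$$
\mathcal K_{t-2}\cdots\mathcal K_{t_0}=R+S_{t-2}\cdots S_{t_0},\qquad\operatorname{rank}R\le Kn .
$$
Since $\|\mathbf m_{t_0}\|_{L^2(\nu)}^2\le\sum_k2^{k-1}\delta^{2k}\le1$, we have
$$
\|\mathcal K_{t-1}S_{t-2}\cdots S_{t_0}\mathbf m_{t_0}\|_{L^\infty}\le\Theta\delta^K .
$$
As functions of $\mathbf x$, the entries of $\mathcal K_{t-1}R\,\mathbf m_{t_0}$ span a space of dimension at most $Kn$.

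In both cases, every entry of $\mathbf m_t$ is within $(K+2)\Theta^{K+1}\delta^K$ of a single space of dimension at most $e^{cK}$. This applies in particular to all $\Delta_{t,i}^k$ with $k\le K$. Add the constants to this space. By (7), the distance of $\tau(z_i^{(t)})$ from it is at most
$$
\big(K(K+2)\Theta^{K+1}+1\big)\delta^K,
$$
which is at most $e^{-K^2}$ if $c_5$ is large enough. ∎

### 6.4 Key step 3: Compression and counting

**Lemma 10.** *Let $g\in\mathcal F(L,r,\kappa/r)$ and $0<\delta<1$. There is a network $\tilde g\in\mathcal F(L,\tilde r,\kappa)$ with*
$$
\|g-\tilde g\|_\infty\le\delta,\qquad\tilde r\le\exp\big(c\sqrt{L+\log(1/\delta)}\big),
$$
*in which every row of $\mathbf W_1,\dots,\mathbf W_L$ has absolute sum at most $\kappa$.*

**Proof of Lemma 10.** Fix $K$ and a layer $t$, and let $V$ be given by Lemma 9. Choose $v_j\in V$ with $\|\sigma(z_j^{(t)})-v_j\|_\infty\le e^{-K^2}$, and identify $V$ with $\mathbb R^n$. By Carathéodory's theorem, $r^{-1}\sum_jv_jv_j^T$ is a convex combination of matrices $v_jv_j^T$ with $j$ in a set $J_t$ of size at most $n^2+1$. For a row $(w_j)$ of $\mathbf W_t$ and any $\mathbf y\in\mathbb R^n$,
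$$
\Big|\Big\langle\mathbf y,\sum_jw_jv_j\Big\rangle\Big|\le\kappa\Big(\frac1r\sum_j\langle\mathbf y,v_j\rangle^2\Big)^{1/2}\le\kappa\max_{j\in J_t}|\langle\mathbf y,v_j\rangle| .
$$
By the separation theorem, $\sum_jw_jv_j=\sum_{j\in J_t}w_j'v_j$ for some $w_j'$ with $\sum|w_j'|\le\kappa$.

Replace every row in this way, and retain only the neurons in $J_t$ in layer $t$. Let $e_t$ be the largest change in the input of a retained neuron in layer $t$. Then $e_1=0$ and $e_{t+1}\le\lambda e_t+2\kappa e^{-K^2}$. The output therefore changes by at most $2\kappa L\lambda^Le^{-K^2}$. This is at most $\delta$ for some $K\le c\sqrt{L+\log(1/\delta)}$. ∎

**Proof of Theorem 2 b).** Round the weights of $\tilde g$ towards zero to multiples of $\eta>0$. The bounds on the row sums are preserved, so the output changes by at most $c\,\tilde rL\lambda^L\eta$. Choose $\eta$ so that this equals $\delta$. As $\tilde g$ has $O(L\tilde r^2)$ weights, the class $\mathcal F(L,r,\kappa/r)$ has a $2\delta$-net $\mathcal N$ with
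$$
\log|\mathcal N|\le\exp\big(c\sqrt{L+\log(1/\delta)}\big). \tag{9}
$$

For each $N\in\mathbb N$, the class $\mathcal W$ contains $2^{N^d}$ functions at mutual distance at least $c_6N^{-p}$, with $0<c_6\le1$. They are the usual signed sums of $N^d$ disjoint smooth bumps [9]. Put $\delta=c_6N^{-p}/7$, and suppose that $\mathcal E(L,r,\kappa/r)<\delta$. Each of these functions is then within $3\delta$ of a point of $\mathcal N$, and no point serves two of them. By (9),
$$
N^d\log2\le\exp\big(c\sqrt{L+\log N}\big).
$$
This fails for $N=\lceil\exp(c_7\sqrt L)\rceil$ when $c_7$ is a sufficiently large constant. For this $N$, we conclude that
$$
\mathcal E(L,r,\kappa/r)\ge c_6N^{-p}/7\ge\exp(-c_4\sqrt L).\qquad ∎
$$

## References

[1] T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Math.* 59 (1932).

[2] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2 (1989).

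[3] T. De Ryck, S. Lanthaler and S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks* 143 (2021).

[4] D. Elbrächter, D. Perekrestenko, P. Grohs and H. Bölcskei. Deep neural network approximation theory. *IEEE Trans. Inform. Theory* 67 (2021).

[5] A. van den Essen. *Polynomial Automorphisms and the Jacobian Conjecture.* Birkhäuser, 2000.

[6] J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR* (2019). arXiv:1810.00393.

[7] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT* (2020). arXiv:1905.08539.

[8] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49 (2021).

[9] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14 (1959).

[10] S. Langer. Approximating smooth functions by deep neural networks with sigmoid activation function. *J. Multivariate Anal.* 182 (2021). arXiv:2010.04596.

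[11] B. Li, Z. Shen, H. Yang and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710 (2026).

[12] Y. Liu, Z. Wang, L. Wu and S. Zhang. Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691 (2026).

[13] J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J. Differential Equations* 22 (1976).

[14] J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press, 2006.

[15] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693 (2026).

[16] R. Pascanu, T. Mikolov and Y. Bengio. On the difficulty of training recurrent neural networks. *ICML* (2013).

[17] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2 (1973).

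[18] M. Stinchcombe and H. White. Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights. *IJCNN* (1990).

[19] A. F. Timan. *Theory of Approximation of Functions of a Real Variable.* Pergamon, 1963.

[20] L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.

[21] H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752 (2026).
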